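\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.3in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}

\title{Symmetry and averaged controllability of\\ linear ensemble systems with i.i.d.\ weights}
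\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study sparse linear ensembles whose edge weights are bounded, independent and identically distributed. We assume that the moments of the common law are algebraically independent. This condition is generic, and it holds for explicit laws arbitrarily close to a point mass. Under it, we determine the space of reachable averages for every sparsity pattern. If the state graph is strongly connected and one node is actuated, then averaged controllability fails exactly when a symmetry of the cycle structure identifies two nodes. For consensus on a connected graph with one leader, it fails exactly when a nontrivial automorphism fixes the leader. Thus the converse of the symmetry criterion of Rahmani, Ji, Mesbahi and Egerstedt, which is false for equal weights, holds for the average under these laws.
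\end{abstract}

\section{Introduction}

Let $\Sigma$ be a cube $[0,1]^d$, and write $\Ex$ for the Lebesgue integral over $\Sigma$. Continuous maps $A:\Sigma\to\real^{n\times n}$ and $B:\Sigma\to\real^{n\times m}$ define a linear ensemble system
\begin{equation}\label{eq:ens}
\frac{\partial}{\partial t}x(t,\sigma)=A(\sigma)x(t,\sigma)+B(\sigma)u(t),\qquad \sigma\in\Sigma,
\end{equation}
in which all individuals receive the same input. The system is \emph{averaged controllable} if $\Ex\,x(T,\cdot)$ can be given any value, from any initial profile and at any time $T>0$. Let
\[
\R(A,B):=\text{the span of the columns of } \Ex[A^kB],\quad k\ge0 .
\]
This is the space of averages that can be reached from the zero profile. The basic criterion is due to Zuazua~\cite{Zua}; see~\cite[Lemma~2.2]{NCG} for general parameter spaces.

\begin{theorem}\label{thm:zua}
System~\eqref{eq:ens} is averaged controllable if and only if $\R(A,B)=\real^n$.
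\end{theorem}

A \emph{sparsity pattern} is a digraph $\G=(V,\E)$ with $n$ state nodes ($\alpha$-nodes) and $m$ input nodes ($\beta$-nodes), in which no edge enters a $\beta$-node. An edge $(v,w)$ stands for the entry of $[A\ B]$ in row $w$ and column $v$, and all other entries vanish. We write $\G_\alpha$ for the subgraph induced by the $\alpha$-nodes. Paths and cycles are directed and do not repeat nodes. Self-loops count as cycles.

Our problem lies between two existing theories, which we describe first.

\subsection{Structural averaged controllability}

Lin~\cite{Lin} characterized the single-input patterns that support a controllable constant pair. Gharesifard and Chen~\cite{GC} asked which patterns support an averaged controllable ensemble, and called them \emph{structurally averaged controllable}. They showed that the average can be controllable when no individual is, and they pointed out the role of cycles. Their question was answered for one input in~\cite{CG}, and in general by Neshaei Moghaddam, Chen and Gharesifard~\cite[Theorem~3.7]{NCG}.

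\begin{theorem}\label{thm:ncg}
A pattern is structurally averaged controllable if and only if (1) every $\alpha$-node can be reached from a $\beta$-node, and (2) the $\alpha$-nodes $v$ that cannot be reached from a cycle can be assigned distinct pairs $(\beta,k)$ such that a path of length $k$ leads from $\beta$ to $v$.
\end{theorem}

In these papers each edge receives its own function of $\sigma$, chosen with the whole graph in view. For instance, the basic example of~\cite{GC} puts $\sigma,\sigma^2,\sigma^3$ on three edges. A population of networks assembled from interchangeable parts does not offer this freedom. Its weights vary between individuals, but all edges have the same statistics.

\subsection{Equal weights and symmetry}

The second theory treats a single network whose weights are all equal. Its standard model is leader--follower consensus. Let $H$ be a connected simple undirected graph with a distinguished node $r$, the \emph{leader}, and $n$ other nodes, the \emph{followers}. Given edge weights $\xi_e$, the followers obey
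\begin{equation}\label{eq:lf}
\dot x_v=\sum_{e=\{v,w\}}\xi_e\,(x_w-x_v),\qquad\text{where } x_r=u .
\end{equation}
Let $\operatorname{Aut}(H,r)$ be the group of automorphisms of $H$ that fix $r$. Rahmani, Ji, Mesbahi and Egerstedt~\cite{RJME} proved the following.

\begin{theorem}\label{thm:rjme}
Let all $\xi_e=1$. If $\operatorname{Aut}(H,r)$ is nontrivial, then~\eqref{eq:lf} is uncontrollable. The converse is false.
\end{theorem}

With equal weights, controllability also depends on spectral coincidences; see~\cite{AG} for a study of these in Laplacian networks. There are positive results for almost all graphs~\cite{OT}, and for networks in which each edge has a free parameter~\cite{MGBP}. The cost of controlling ensembles with random edge weights is studied in~\cite{KS}.

\subsection{Ensembles with i.i.d.\ weights}

We allow the weights to vary over the ensemble, but we do not allow their law to distinguish one edge from another.

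\begin{definition}\label{def:iid}
Let $f\in \mathrm C^0([0,1],\real)$. The \textbf{i.i.d.\ ensemble} on $\G$ with weight function $f$ has $\Sigma=[0,1]^{\E}$, and its entry at the edge $e$ is $\xi_e:=f(\sigma_e)$. We denote its space $\R(A,B)$ by $\R(\G,f)$. The same choice of weights in~\eqref{eq:lf} defines an ensemble whose space we denote by $\R(H,r,f)$. We call $f$ \textbf{generic} if the moments
\[
\mu_k:=\int_0^1 f(s)^k\,\mathrm ds,\qquad k\ge1,
\]
are algebraically independent over $\Q$.
\end{definition}

Composition with a measure-preserving Peano curve turns such an ensemble into a continuous ensemble over $[0,1]$, so this is a subclass of the systems in~\cite{GC}. Genericity does not refer to the graph. We will see that generic functions form a dense $G_\delta$ set, and that $f(s)=e^{-\varepsilon s^2}$ is generic for every rational $\varepsilon>0$.

We compute $\R(\G,f)$ for every pattern and every generic $f$, and we prove the converse of Theorem~\ref{thm:rjme} for the average when $f$ is generic. The results are stated in Section~\ref{sec:statements}. Sections~\ref{sec:generic} and~\ref{sec:moments} concern generic laws, and the main proofs are completed in Sections~\ref{sec:patterns} and~\ref{sec:consensus}. The Appendix proves a linear independence theorem for path polynomials of digraphs that have the same cycles.

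\section{Main Results and Proofs}

\subsection{The space of reachable averages}\label{sec:statements}

We identify paths and cycles with their edge sets, and say that two of them \emph{meet} if they share a node. Let $\E^\circ$ be the set of edges that lie on a cycle. A \emph{link} is an ordered pair of distinct nodes in the same strong component.

\begin{definition}\label{def:sym}
A \textbf{cycle symmetry} of $\G$ is a permutation $\pi$ of $\E^\circ$ that maps cycles to cycles, such that two cycles meet if and only if their images do. Links $(v,w)$ and $(v',w')$ are \textbf{equivalent} if some cycle symmetry maps the paths from $v$ to $w$ onto the paths from $v'$ to $w'$, in such a way that one of these paths meets a cycle if and only if their images meet.
\end{definition}

Let $\W$ be the affine space of real $n\times n$ matrices $W$ with the following properties:
\begin{enumerate}
\item $W_{wv}=0$ if $v$ and $w$ lie in different strong components;
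\item $W_{wv}=W_{w'v'}$ if the links $(v,w)$ and $(v',w')$ are equivalent;
\item $W_{vv}=1+\sum_{C\text{ through }v}a_C$ for all $v$, where $C\mapsto a_C$ is some real function on the cycles that is invariant under cycle symmetries.
\end{enumerate}
Let $[A_0\ B_0]$ be the matrix with entry $1$ at each edge of $\E\setminus\E^\circ$ and $0$ elsewhere. Define
\[
\K(\G):=\text{the span of the columns of }(WA_0)^kWB_0,\qquad W\in\W,\quad 0\le k<n .
\]
This space depends only on the digraph.

\begin{theorem}\label{thm:main}
For every pattern $\G$ and every $f$, we have $\R(\G,f)\subseteq\K(\G)$. Equality holds if $f$ is generic. In particular, $\G$ supports an averaged controllable i.i.d.\ ensemble if and only if $\K(\G)=\real^n$.
\end{theorem}

If $\G$ is acyclic, then $\W=\{I\}$, and $\K(\G)$ is the controllable subspace of the unweighted network. In the strongly connected case, the answer is given by symmetry alone. For a node $r$ of a strongly connected $\G_\alpha$, call two other nodes $v\neq w$ \emph{$r$-twins} if the links $(r,v)$ and $(r,w)$ are equivalent.

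\begin{corollary}\label{cor:strong}
Let $\G_\alpha$ be strongly connected, let there be one $\beta$-node with a single out-neighbor $r$, and let $f$ be generic. Then
\[
\R(\G,f)=\{x\in\real^n\mid x_v=x_w\text{ for all $r$-twins }v,w\}.
\]
Hence the ensemble is averaged controllable if and only if there are no $r$-twins.
\end{corollary}

\begin{proof}
Here $A_0=0$, and $WB_0$ is column $r$ of $W$. The choice $W=I$ gives the $r$th unit vector. The off-diagonal entries of this column are constrained only by property~2.
\end{proof}

For consensus networks, ordinary automorphisms suffice.

\begin{theorem}\label{thm:lf}
Let $H$ be a connected simple graph with one leader $r$, and let $f$ be generic. Then $\R(H,r,f)$ is the space of vectors fixed by $\operatorname{Aut}(H,r)$. Hence~\eqref{eq:lf} is averaged controllable if and only if $\operatorname{Aut}(H,r)$ is trivial.
\end{theorem}

We illustrate these statements before proving them. In the examples $f$ is generic.

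\begin{example}\label{ex:cone}
Join a leader to every node of a graph $H'$ on $n$ nodes. With unit weights, $B=\one$ and $A\one=-\one$, so the controllable subspace has dimension one. With i.i.d.\ weights, its averaged counterpart has dimension equal to the number of node orbits of $H'$. This number is $n$ when $H'$ has no nontrivial automorphism, however close $f$ is to $1$. In particular, deciding averaged controllability contains the graph automorphism problem.
\end{example}

\begin{example}
Let $\G_\alpha$ consist of two or more cycles of distinct lengths, none of them a self-loop, which share only the actuated node $r$. The rows of $[A\ B]$ at the out-neighbors of $r$ are proportional, so no individual is controllable. A cycle symmetry maps each cycle to itself and preserves lengths of paths. There are thus no $r$-twins, and the ensemble is averaged controllable. The phenomenon found in~\cite{GC} therefore occurs even with statistically identical edges.
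\end{example}

\begin{example}
Let $\G_\alpha$ consist of the cycles $r\,v_1v_2v_3\,r$ and $r\,w_1w_2w_3\,r$, with self-loops at $v_2$ and $w_3$, and actuate $r$. This digraph has no nontrivial automorphism. However, exchanging the two long cycles edge by edge, and exchanging the self-loops, is a cycle symmetry. It shows that $v_1,w_1$ are $r$-twins, and so are $v_3,w_3$. The path from $r$ to $v_2$ meets a self-loop, while the path to $w_2$ does not. Hence $\dim\R(\G,f)=5$. Cycle symmetries cannot be replaced by automorphisms in Corollary~\ref{cor:strong}.
\end{example}

The last example relies on a small cut. Call a permutation $g$ of the $\alpha$-nodes a \emph{reversal} if $(v,w)$ is an edge exactly when $(gw,gv)$ is.

\begin{proposition}\label{prop:3conn}
Let $\G_\alpha$ be strongly connected and without self-loops, and let its underlying simple graph be $3$-connected. Then $v,w$ are $r$-twins if and only if an automorphism of $\G_\alpha$ sends $(r,v)$ to $(r,w)$, or a reversal sends $(r,v)$ to $(w,r)$.
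\end{proposition}

\begin{proof}
It suffices to show that every cycle symmetry $\pi$ is induced by an automorphism or a reversal. A \emph{circulation} is a real function on the edges whose inflow equals its outflow at every node. In a strongly connected digraph the cycles span the circulations. Thus $\pi$ preserves circulations, and hence their minimal supports, which are the undirected circuits.

By Whitney's theorem~\cite{Whi}, a circuit-preserving permutation of the edges of a $3$-connected simple graph is induced by a node permutation $g$. So $\pi$ sends each edge $e=(a,b)$ to $(ga,gb)$ or to $(gb,ga)$. Put $s_e=1$ or $s_e=-1$ accordingly. Relabeling by $g$ also preserves circulations, so multiplication by $s$ does. A circuit supports only one circulation up to scale, so $s$ is constant on each circuit. Any two edges lie on a common circuit, so $s$ is constant.
\end{proof}

\subsection{On generic weight functions}\label{sec:generic}

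\begin{proposition}\label{prop:generic}
The generic functions form a dense $G_\delta$ subset of $\mathrm C^0([0,1],\real)$. They include $f(s)=e^{-\varepsilon s^2}$ for every rational $\varepsilon>0$.
\end{proposition}

\begin{proof}
Let $p$ be a nonzero polynomial over $\Q$ in $M$ variables. The map $f\mapsto p(\mu_1,\dots,\mu_M)$ is continuous, and it is polynomial along lines. The first $M$ power sums of $M$ variables are algebraically independent. Hence the map is nonzero at some step function with $M$ equal steps, and so at a continuous approximation of it. The set where it is nonzero is therefore open and dense. Baire's theorem gives the first claim.

For the second, put
\[
g_k(z):=\int_0^1e^{-kzs^2}\mathrm ds=\sum_{j\ge0}\frac{(-k)^j}{2j+1}\frac{z^j}{j!},
\qquad\text{so that}\qquad 2zg_k'+g_k=e^{-kz}.
\]
The functions $g_k$ and $e^{-kz}$, $1\le k\le M$, are $E$-functions. They solve a linear differential system with rational coefficients whose only finite pole is $0$. By the Siegel--Shidlovskii theorem~\cite{Shi}, the transcendence degree over $\Q$ of their values at $\varepsilon$ equals their transcendence degree over $\mathbb C(z)$.

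Now $\tau g_k(\tau^2)=\int_0^\tau e^{-ks^2}\mathrm ds$. By Liouville's theorem on elementary integrals, no nontrivial constant linear combination of these antiderivatives lies in the differential field $\mathbb C(\tau,e^{-\tau^2})$. Ostrowski's theorem~\cite{Ost} states that antiderivatives with this property are algebraically independent over the field. The transcendence degree is thus $M+1$. So $e^{-\varepsilon}$ and the numbers $\mu_k=g_k(\varepsilon)$, $k\le M$, are algebraically independent.
\end{proof}

\begin{remark}\label{rmk:open}
For a fixed graph, the equalities in Theorems~\ref{thm:main} and~\ref{thm:lf} extend to an open dense set of functions. Indeed, take a generic $f_0$ and a largest minor of $[\Ex B,\Ex[AB],\dots]$ that is nonzero at $f_0$. This minor is a continuous homogeneous polynomial in $f$, and equality holds wherever it is nonzero. In particular, for every $f$, equality holds at $f+\varepsilon f_0$ for all but finitely many real $\varepsilon$.
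\end{remark}

\subsection{What a generic law detects}\label{sec:moments}

Averaging over i.i.d.\ weights cannot distinguish a function of the weights from the function obtained by permuting its variables. We show that, on a suitable class of rational functions, a single generic law loses no other information. That expectations under \emph{all} laws determine a symmetric kernel is a classical observation of Halmos~\cite{Hal}. Here we have one law, and the coefficients of a relation may depend on it. We overcome this by looking at high moments, which detect poles.

Fix finitely many variables $y=(y_e)$. A polynomial is \emph{multi-affine} if it has degree at most one in each variable. A \emph{denominator} is a nonconstant irreducible multi-affine $D\in\real[y]$ with $D(0)=1$. Let $I(D)$ be the index set of the variables that occur in $D$, and put
\[
\M_D:=\{N/D\mid N\text{ is multi-affine in the variables of }D,\ N(0)=0\}.
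\]
Distinct denominators are coprime. Also, $D$ divides no nonzero numerator $N$ of this kind: the quotient would be constant, and $N(0)=0$.

A \emph{separated product} is a product $F_1\cdots F_k$, $k\ge0$, with $F_i\in\M_{D_i}$ and with the sets $I(D_i)$ pairwise disjoint. Its \emph{support} is the union of these sets. Let $\A$ be the span of the separated products. Fix a basis of each $\M_D$, and call a separated product \emph{basic} if its factors are basis elements. Write $\partial_I:=\prod_{e\in I}\partial/\partial y_e$.

\begin{lemma}\label{lem:poles}
Fix $p\ge0$. The functions $\partial_I^{\,p}F$, where $F$ ranges over the basic products and $I$ is the support of $F$, are linearly independent.
\end{lemma}

\begin{proof}
Otherwise, take a nontrivial relation in which the largest number of factors is as small as possible. Some denominator $D$ occurs in it. Put $J=I(D)$ and $h=p|J|$, and let $N_i/D$ be the basis of $\M_D$. The relation reads
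\[
\sum_i\partial_J^{\,p}(N_i/D)\,G_i=G .
\]
Here $G$ has a denominator coprime to $D$. Each $G_i$ is a combination of differentiated basic products with fewer factors, in variables outside $J$, and at least one of these combinations is nontrivial.

Repeated differentiation gives
\[
D^{h+1}\partial_J^{\,p}(N_i/D)\equiv(-1)^h\,h!\,N_i\prod_{e\in J}(\partial_eD)^p \pmod D .
\]
The polynomial $\partial_eD$ is nonzero and free of $y_e$, so it is coprime to $D$. Let $\Delta$ be a common denominator of the $G_i$, in variables outside $J$. Multiplying the relation by $\Delta D^{h+1}$ shows that $D$ divides $\sum_iN_i\,\Delta G_i$. Expand this polynomial in the variables outside $J$. Each coefficient is a real combination of the $N_i$ divisible by $D$, so it is the trivial combination. Thus all $G_i$ vanish, contrary to minimality.
\end{proof}

The case $p=0$ shows that the sum $\M:=\sum_D\M_D$ is direct. It also shows that each linear functional $\lambda$ on $\M$ has a unique linear extension to $\A$ such that
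\begin{equation}\label{eq:mult}
\lambda(1)=1,\qquad \lambda(F_1\cdots F_k)=\lambda(F_1)\cdots\lambda(F_k)
\end{equation}
for all separated products. Permutations $\pi$ act on functions by $y_e\mapsto y_{\pi(e)}$. We call $\lambda$ \emph{invariant} if $\lambda(\pi F)=\lambda(F)$ for all $\pi$ and $F$. If $\lambda$ is invariant on $\M$, then its extension is invariant on $\A$.

\begin{proposition}\label{prop:detect}
Let $f$ be generic. Let $F_0,\dots,F_d\in\A$ have Taylor coefficients in $\Q(\mu_1,\dots,\mu_M)$ for some $M$, and suppose that
\begin{equation}\label{eq:rel}
\sum_{k=0}^d t^k\,\Ex F_k(t\xi)=0\qquad\text{for all small }t .
\end{equation}
Then $\lambda(F_k)=0$ for every $k$ and every invariant functional $\lambda$ on $\A$.
\end{proposition}

\begin{proof}
Taking the expectation replaces a monomial $y^\nu$ by $t^{|\nu|}\prod_e\mu_{\nu_e}$, where $\mu_0=1$. Each coefficient of a power of $t$ in~\eqref{eq:rel} is therefore a polynomial in $\mu_{M+1},\mu_{M+2},\dots$ over $\Q(\mu_1,\dots,\mu_M)$. By genericity it is the zero polynomial. We may thus regard these higher moments as indeterminates.

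Number the variables. Write each $F_k$ as a combination of separated products. Relabel each product whose support has $q$ elements so that its support becomes $\{1,\dots,q\}$, and then average it over the permutations of this set. These operations change neither~\eqref{eq:rel} nor $\lambda(F_k)$. We now have $F_k=\sum_qF_{k,q}$, where $F_{k,q}$ is symmetric in $y_1,\dots,y_q$ and is a combination of basic products with support $\{1,\dots,q\}$. We claim that every $F_{k,q}$ vanishes.

If not, let $q$ be largest such that some $F_{k,q}\ne0$. The case $q=0$ contradicts~\eqref{eq:rel}, so $q\ge1$. Let $\nu_1,\dots,\nu_q>M$, and consider the coefficient in~\eqref{eq:rel} of
\[
t^{k+|\nu|}\mu_{\nu_1}\cdots\mu_{\nu_q}.
\]
Terms with fewer than $q$ variables do not contribute to it, and the power of $t$ singles out $k$. By symmetry, it is a positive multiple of the coefficient of $y^\nu$ in $F_{k,q}$. All these coefficients therefore vanish, which means that $\partial_{\{1,\dots,q\}}^{\,M+1}F_{k,q}=0$. Lemma~\ref{lem:poles} gives $F_{k,q}=0$, a contradiction.
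\end{proof}

We will obtain invariant functionals as follows. Call a family $(F_i)$ in $\M$ \emph{free} if the distinct functions among all the $\pi F_i$ are linearly independent.

\begin{lemma}\label{lem:functional}
Let $(F_i)$ be free. Let $b_i$ be real numbers such that $b_i=b_j$ whenever $F_j=\pi F_i$ for some $\pi$. Then there is an invariant $\lambda$ with $\lambda(F_i)=b_i$ for all $i$.
\end{lemma}

\begin{proof}
Set $\lambda(\pi F_i)=b_i$, extend linearly to $\M$ in any way, and average over all permutations.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:patterns}

Use variables $y_e$, $e\in\E^\circ$, and write $y^P:=\prod_{e\in P}y_e$ for a set $P$ of edges. Let $A^\circ(y)$ have entry $y_e$ at each $e\in\E^\circ$ and zeros elsewhere. The matrix $\Phi(y):=(I-A^\circ(y))^{-1}$ is block diagonal, with one block for each strong component.

A \emph{packing} is a set $Q$ of cycles no two of which meet. Let $|Q|$ be its number of cycles and $y^Q$ the product of its edge variables. For a digraph $S$, put
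\[
D(S):=\sum_{Q\text{ a packing in }S}(-1)^{|Q|}y^Q .
\]
Write $S-P$ for $S$ with the nodes of a path or cycle $P$ removed. For $v\neq w$ in a strong component $S$, Cramer's rule takes the form of Mason's gain formula~\cite{Mas}:
\begin{equation}\label{eq:mason}
\begin{gathered}
\Phi_{wv}=\sum_{P\text{ from $v$ to $w$}}\frac{y^PD(S-P)}{D(S)},\\
\Phi_{vv}=1+\sum_{C\text{ through }v}Y_C,\qquad\text{where}\quad Y_C:=\frac{y^CD(S-C)}{D(S)} .
\end{gathered}
\end{equation}
These formulas also hold with $\G$ in place of $S$, since the factors from the other components cancel.

The polynomial $D(S)$ determines the cycles of $S$, as its minimal nonconstant monomials. It also determines which cycles meet: distinct cycles $C,C'$ fail to meet exactly when $y^Cy^{C'}$ occurs in $D(S)$.

\begin{lemma}\label{lem:free}
The functions $\Phi_{wv}$, for links $(v,w)$, and $Y_C$, for cycles $C$, form a free family in $\M$. Two members differ by a permutation of the variables if and only if they belong to equivalent links, or to cycles related by a cycle symmetry.
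\end{lemma}

\begin{proof}
Let $S$ be a strong component with at least one edge. Suppose that $D(S)=D_1D_2$, with nonconstant factors of constant term $1$. Since $D(S)$ is multi-affine and every edge of $S$ is on a cycle, the variables of $D_1$ and $D_2$ partition the edges of $S$. By minimality each cycle lies in one part. Cycles in different parts do not meet, because their product occurs in $D(S)$. This contradicts the connectivity of $S$. So $D(S)$ is a denominator, and our functions are nonzero elements of the spaces $\M_{D(S)}$.

As $\M$ is a direct sum, freeness can be checked for one denominator $D$ at a time. The functions $\pi\Phi_{wv}$ and $\pi Y_C$ in $\M_D$ come from relabeled strong components, all of which have the polynomial $D$. These digraphs have the same cycles, the same meeting pairs of cycles, and the same circulations.

The numerator of $\pi Y_C$ is determined by $D$ and $\pi C$, and $y^{\pi C}$ is its only monomial that consists of one cycle. The distinct functions $\pi Y_C$ are therefore independent. The distinct functions $\pi\Phi_{wv}$ are independent by Theorem~\ref{thm:app} in the Appendix. All exponent vectors in numerators of the first kind are circulations, and none in numerators of the second kind are. This proves freeness, and shows that functions of different kinds never coincide.

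The ``if'' part of the last assertion follows from~\eqref{eq:mason}, with $\G$ in place of $S$. Conversely, let $\pi$ map a member belonging to a component $S$ to a member belonging to $S'$. Then $\pi D(S)=D(S')$. Let $\tilde\pi$ agree with $\pi$ on the edges of $S$, with $\pi^{-1}$ on the edges of $S'$ if $S'\neq S$, and with the identity elsewhere. This is a cycle symmetry. If $\pi Y_C=Y_{C'}$, then $\tilde\pi C=C'$.

Suppose instead that $\pi\Phi_{wv}=\Phi_{w'v'}$. The paths from $v$ to $w$ are the monomials of the numerator that contain no cycle. Such a path $P$ fails to meet a cycle $C$ of $S$ exactly when $y^Py^C$ occurs in the numerator. It meets no cycle outside $S$. Hence $\tilde\pi$ makes the two links equivalent.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Expand $(I-tA)^{-1}$ according to the number of edges used between strong components. A walk uses each such edge at most once, and never returns to a component it has left. By independence, for small $t$,
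\begin{equation}\label{eq:cascade}
\begin{gathered}
\sum_{j\ge0}t^j\,\Ex[A^jB]=\sum_{k=0}^{n-1}t^k\mu_1^{k+1}\,\Ex\,\Psi_k(t\xi),\\
\text{where}\quad\Psi_k(y):=(\Phi(y)A_0)^k\Phi(y)B_0 .
\end{gathered}
\end{equation}
Each entry of $\Psi_k$ is a sum of products of entries of $\Phi$ taken from distinct components. In particular, it belongs to $\A$.

Put $\bar W:=\Ex\,\Phi(t\xi)$. Independence gives $\Ex\,\Psi_k(t\xi)=(\bar WA_0)^k\bar WB_0$. The law of $\xi$ is invariant under permutations, so $\bar W\in\W$ by Lemma~\ref{lem:free}, with $a_C=\Ex\,Y_C(t\xi)$. The columns of~\eqref{eq:cascade} thus lie in $\K(\G)$ for all small $t$, and so do their Taylor coefficients. This proves $\R(\G,f)\subseteq\K(\G)$.

Now let $f$ be generic. The space $\R(\G,f)$ is spanned by finitely many vectors whose entries are polynomials in the moments, with integer coefficients. Its orthogonal complement therefore has a basis with entries in $\Q(\mu_1,\dots,\mu_M)$ for some $M\ge1$. Let $c$ belong to this basis, and let $W\in\W$, with associated numbers $a_C$.

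By Lemmas~\ref{lem:functional} and~\ref{lem:free}, there is an invariant $\lambda$ with $\lambda(\Phi_{wv})=W_{wv}$ for all links and $\lambda(Y_C)=a_C$ for all cycles. By~\eqref{eq:mult} and~\eqref{eq:mason}, applying $\lambda$ entrywise gives $\lambda(\Psi_k)=(WA_0)^kWB_0$. Multiply~\eqref{eq:cascade} by $c^\top$, so that its left side vanishes, and apply Proposition~\ref{prop:detect} to each column. We obtain
\[
\mu_1^{k+1}c^\top(WA_0)^kWB_0=0,\qquad 0\le k<n .
\]
Since $\mu_1\ne0$ and $W$ is arbitrary, $c$ is orthogonal to $\K(\G)$. This proves equality. The last statement of the theorem follows from Theorem~\ref{thm:zua} and Proposition~\ref{prop:generic}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lf}}\label{sec:consensus}

Now the variables are indexed by the edges of $H$. Let $b_e\in\real^n$ be a signed incidence vector of $e$, with the coordinate of the leader deleted, and put $L(y):=\sum_ey_eb_eb_e^\top$. System~\eqref{eq:lf} has $A=-L(\xi)$ and $B=L(\xi)\one$. Hence, for small $t$,
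\begin{equation}\label{eq:X}
\sum_{j\ge0}t^{j+1}\Ex[A^jB]=\Ex\,X(t\xi),\qquad\text{where}\quad X(y):=\one-(I+L(y))^{-1}\one .
\end{equation}

The matrix $L$ has one diagonal block $L_K$ for each connected component $K$ of $H-r$. Let $E_K$ be the set of edges with an end in $K$. By the Cauchy--Binet formula,
\begin{equation}\label{eq:gram}
D_K:=\det(I+L_K)=\sum_{F\subseteq E_K}\det\big(b_e^\top b_{e'}\big)_{e,e'\in F}\;y^F .
\end{equation}
The second part of the next lemma adapts Whitney's argument for line graphs~\cite{Whi}.

\begin{lemma}\label{lem:whitney}
Each $D_K$ is a denominator, and $X_v\in\M_{D_K}$ for $v\in K$. If $\pi D_K=D_{K'}$, then $\pi$ agrees on $E_K$ with an element of $\operatorname{Aut}(H,r)$.
\end{lemma}

\begin{proof}
In~\eqref{eq:gram}, the coefficient of $y_e$ is $1$ if $e$ contains the leader, and $2$ otherwise. For $e\ne e'$, the coefficient of $y_ey_{e'}$ differs from the product of those of $y_e$ and $y_{e'}$ exactly when $e$ and $e'$ share a follower. Such edges cannot belong to different factors of $D_K$. As $K$ is connected, $D_K$ is irreducible. Each variable enters $L_K$ through a matrix of rank one, so the minors of $I+L_K$ are multi-affine. Since $X(0)=0$, Cramer's rule gives $X_v\in\M_{D_K}$.

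Let $\pi D_K=D_{K'}$. If $K$ is a single node, then so is $K'$, and the claim is clear. Assume that $|K|\ge2$. Call a set of edges with a common follower a \emph{star}. Edges that pairwise share a follower form a star or a triangle. The coefficient of their monomial in~\eqref{eq:gram} is nonzero in the first case and zero in the second. Hence $\pi$ matches the stars of $E_K$ with those of $E_{K'}$. It also matches the edges that contain the leader.

The maximal stars correspond bijectively to the followers of degree at least two. The remaining followers correspond to the edges that avoid the leader and lie in exactly one maximal star. So $\pi$ is induced on $E_K$ by an isomorphism $g$ from the graph $E_K$ to the graph $E_{K'}$ that fixes $r$. Extend $g$ by $g^{-1}$ on $K'$ if $K'\ne K$, and by the identity elsewhere.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lf}]
An element of $\operatorname{Aut}(H,r)$ permutes the weights and preserves their joint law. It therefore fixes every $\Ex[A^jB]$, whatever $f$ is. It remains to prove the reverse inclusion.

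We first show that the functions $X_v$ are linearly independent. Take a spanning tree of $H$, and let $e_1,\dots,e_k$ be a path in it starting at $r$. We have $b_e^\top\one=0$ unless $e$ contains $r$, and $b_e^\top b_{e'}=0$ unless $e,e'$ share a follower. Hence the coefficient of $y_{e_1}\cdots y_{e_k}$ in $X$ is $\pm b_{e_k}$. The vectors $b_e$ of a spanning tree form a basis of $\real^n$, which proves independence.

Suppose that $\pi X_v\in\M_{D_{K'}}$. By Lemma~\ref{lem:whitney}, $\pi X_v=X_{gv}$ for some $g\in\operatorname{Aut}(H,r)$. The functions $\pi X_v$ with denominator $D_{K'}$ are thus exactly the $X_w$, $w\in K'$, and these are independent. Every other denominator that occurs is a relabeling of some $D_{K'}$, so the family $(X_v)$ is free. Moreover, $\pi X_v=X_w$ only if $v$ and $w$ lie in the same orbit.

Let $z\in\real^n$ be fixed by $\operatorname{Aut}(H,r)$. Lemma~\ref{lem:functional} provides an invariant $\lambda$ with $\lambda(X_v)=z_v$ for all $v$. As before, $\R(H,r,f)^\perp$ has a basis over some $\Q(\mu_1,\dots,\mu_M)$. For $c$ in this basis, \eqref{eq:X} and Proposition~\ref{prop:detect} give $c^\top z=\lambda(c^\top X)=0$. Hence $z\in\R(H,r,f)$.
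\end{proof}

\section{Conclusions}

For i.i.d.\ weights with a generic law, we have determined the reachable averages on every sparsity pattern. Symmetry is then the only obstruction to averaged controllability for strongly connected patterns actuated at one node, and for connected consensus networks with one leader. One explicit law, of arbitrarily small variance, serves for all graphs at once.

Some condition on the law is needed, as constant weights in Example~\ref{ex:cone} show. Our proofs do not cover laws with rational moments, such as the uniform law on $[0,1]$. We do not know whether Theorem~\ref{thm:lf} holds for that law, or for independent link failures. We have also not estimated the control energy, which must diverge as the variance tends to zero whenever the limiting network is uncontrollable.

\appendix

\section{Path polynomials of digraphs with the same cycles}

Digraphs with the same cycles need not be isomorphic, and one set of edges can form a path in several of them while meeting different cycles. The following theorem shows that this creates no linear relations other than equalities.

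\begin{theorem}\label{thm:app}
Let $S_1,\dots,S_h$ be strongly connected digraphs on a common edge set. Suppose that they have the same cycles, and that the same pairs of cycles meet in each of them. Let $v_j\ne w_j$ be nodes of $S_j$, and put
\[
N_j:=\sum_{P\text{ from $v_j$ to $w_j$ in }S_j}y^P\,D(S_j-P).
\]
If the polynomials $N_j$ are pairwise distinct, then they are linearly independent.
\end{theorem}

\begin{proof}
The cycles span the circulations, so all $S_j$ have the same circulations. For edge sets $F,F'$, let $s_j(F,F')$ be their number of common nodes in $S_j$, and let $\one_F$ be the indicator vector of $F$. We use two facts.

\smallskip
\noindent(a) \emph{If $F,F'$ are nonempty and each is weakly connected in both $S_i$ and $S_j$, then $\max\{s_i(F,F'),1\}=\max\{s_j(F,F'),1\}$.}

Let $\rho(F)$ be the number of nodes of $F$ minus its number of weak components. It equals $|F|$ minus the dimension of the space of circulations supported on $F$, so it is the same in all the digraphs. The maximum in question equals $1+\rho(F)+\rho(F')-\rho(F\cup F')$.

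\smallskip
\noindent(b) \emph{Let $P$ be a nonempty path in both $S_i$ and $S_j$. If, in $S_i$, the set $P'$ is a path joining the ends of $P$ in the same (or opposite) direction, then this is also true in $S_j$.}

Indeed, $\one_{P'}-\one_P$ (or $\one_{P'}+\one_P$) is a circulation. In $S_j$, the set $P'$ thus decomposes into a path with the required ends and some cycles. But $P'$ contains no cycle.

\medskip
\noindent\emph{Step 1: one path determines the polynomial.} Suppose that $P$ is a path from $v_i$ to $w_i$ in $S_i$ and from $v_j$ to $w_j$ in $S_j$, and that it meets the same cycles in both. We show that $N_i=N_j$.

By (b), the two sums run over the same paths $P'$. Fix a cycle $C$. Let $\ell_j$ be the linear form that adds up the coordinates of the edges whose head lies on $C$ in $S_j$, and define $\ell_i$ likewise. For a cycle $C'$ we have $\ell_j(\one_{C'})=s_j(C',C)$, which equals $s_i(C',C)$ by (a) and the hypothesis of the theorem. So $\ell_i$ and $\ell_j$ agree on circulations. Evaluating them at $\one_{P'}-\one_P$ gives
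\[
s_i(P',C)-s_i(P,C)=s_j(P',C)-s_j(P,C).
\]
By (a) and the assumption on $P$, we have $s_i(P,C)=s_j(P,C)$. Thus every $P'$ meets the same cycles in both digraphs, and $N_i=N_j$.

\medskip
\noindent\emph{Step 2: choice of an extremal term.} Suppose that $\sum_jc_jN_j=0$ is a nontrivial relation, and discard the terms with $c_j=0$. Fix a path $P$ that occurs in one of the remaining $N_j$. Let $J$ be the set of remaining indices $j$ for which $P$ is a path from $v_j$ to $w_j$ in $S_j$. For $j\in J$, let $\F_j$ be the set of cycles that do not meet $P$ in $S_j$. These sets are distinct by Step~1. Choose $i\in J$ such that $\F_i$ is maximal under inclusion.

Let $K$ range over the nonempty edge sets of the strong components of $S_i-P$. Their cycles make up $\F_i$. Each $K$ is a union of cycles, any two of which are joined by a chain of meeting cycles in $K$. Hence $K$ is connected in every $S_j$, and whether a given cycle meets $K$ does not depend on $j$. By (a), for $j\in J$ the sets $K$ and $P$ have at most one common node in $S_j$.

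\medskip
\noindent\emph{Step 3: test cycles.} We claim that each $K$ has a list $\Z_K$ of cycles contained in $K$, with repetitions allowed, that has the following property:
\begin{equation}\label{eq:test}
\text{if $j\in J$ and $K$ meets $P$ in $S_j$, then exactly one member of $\Z_K$ meets $P$ in $S_j$.}
\end{equation}
If $K$ meets $P$ in no such $S_j$, take the empty list. Assume otherwise.

In $S_i$, choose a path $R$ from $w_i$ to $v_i$. If $R$ visits $K$, replace the part between its first and last visits by a path $T$ inside $K$, which may be a single node. Decompose $\one_P+\one_R$ into a sum of cycles. In $S_i$, the path $P$ avoids $K$. So each node of $T$ lies on exactly one of these cycles, and consecutive nodes of $T$ lie on the same one. Hence at most one cycle $C$ of the decomposition meets $K$, and its intersection with $K$ in $S_i$ is $T$.

Let $j\in J$ be such that $K$ meets $P$ in $S_j$, and let $z$ be their unique common node. An edge $e\in P$ at $z$ lies on a cycle of the decomposition, and that cycle meets $K$. So $C$ exists and contains $e$. Also $e\notin K$. By (a), $s_j(C,K)=|T|+1$, where $|T|$ is the number of edges of $T$.

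If $|T|=0$, then $z$ is the only common node of $C$ and $K$ in $S_j$. Let $\Z_K$ consist of one cycle of $K$ that meets $C$. This cycle passes through $z$.

Let $|T|\ge1$. In $S_j$, the set $T$ is a proper subset of the cycle $C$ and has at most $|T|+1$ nodes. It is therefore a path, and its nodes are all the common nodes of $C$ and $K$. Thus $z$ lies on $T$. It is an end of $T$, since it is incident with $e\in C\setminus T$. Choose in $S_i$ a path $T'\subseteq K$ from the last node of $T$ to the first, and let $\Z_K$ be a decomposition of $\one_T+\one_{T'}$ into cycles. By (b), $T'$ joins the ends of $T$ in the opposite direction in $S_j$ as well. The flow of $\one_T+\one_{T'}$ through $z$ is thus $1$, so exactly one member of $\Z_K$ passes through $z$.

In both cases the list was chosen independently of $j$. This proves~\eqref{eq:test}.

\medskip
\noindent\emph{Step 4: isolating $c_i$.} Form a packing $Q$ by choosing, for each $K$, either one member of $\Z_K$ or nothing. The only cycles contained in $P\cup Q$ are those of $Q$, as one sees in $S_i$. The coefficient of $y^Py^Q$ in $N_j$ is therefore $(-1)^{|Q|}$ if $j\in J$ and $Q\subseteq\F_j$, and it is zero otherwise. Hence
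\[
\sum_{j\in J,\ Q\subseteq\F_j}c_j=0 .
\]
Give weight $1$ to each choice of a member of $\Z_K$, and weight $1-|\Z_K|$ to the choice of nothing. Multiply the last identity by the product of the weights, and sum over all choices. We obtain
\[
\sum_{j\in J}c_j\prod_K\Big(1-\#\{Z\in\Z_K\mid Z\text{ meets $P$ in }S_j\}\Big)=0 .
\]
By~\eqref{eq:test}, the product is $1$ if no $K$ meets $P$ in $S_j$, and it is $0$ otherwise. The first case means that $\F_i\subseteq\F_j$, which forces $j=i$. Thus $c_i=0$, a contradiction.
\end{proof}

\end{document}
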